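\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[title]{appendix}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Elementary Proofs for Inference on Treatment Effects\\ Conditional on Generalized Principal Strata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the main results of \citet{bai} on instrumental variable models with discrete treatments and instruments. Those authors reduce a hypothesis about a treatment effect to the existence of a nonnegative solution to a linear system. They then show that a bootstrap test of this system controls size uniformly when the data have almost as many support points as observations. The result requires that the support points have comparable probabilities, that conditional probabilities stay away from one, and that an anti-concentration condition holds. We obtain it, with a weaker rate condition, from a finite-sample bound on the rejection probability. The proof applies one explicit coupling to both the sample and the bootstrap, and uses no strong approximation theorem or matrix perturbation theory. For outcomes in a compact set, a continuous target function and a closed stratum, we also give a direct proof that the discretized systems recover a nonempty null hypothesis up to closure.
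\end{abstract}

\section{Introduction}\label{sec:intro}

We give simpler proofs of the main results of \citet{bai}, henceforth BHMSSV. Their model has a discrete treatment, a discrete exogenous instrument, and a known set of admissible response types. The parameter is the mean of a function of the response type within a subset of these types, called a generalized principal stratum. With finitely many outcome values, the hypothesis that a given number lies in the identified set amounts, up to closure, to nonnegative solvability of a linear system (their Theorem 4.1). Their central inference result, Theorem 4.2, states that the test of \citet{fang} for this system is uniformly valid when the number $M$ of support points of the data satisfies $M\log^3(n)/n\to0$, under conditions on the cell probabilities and an anti-concentration condition. Their Theorem 5.1 extends the characterization to general outcomes.

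Our main contribution is a new proof of their Theorem 4.2. The original proof, the only one we know of, combines nine auxiliary lemmas with the proof of the main theorem of \citet{fang}. The lemmas draw on the strong approximation of \citet{massart}, Strassen's theorem, the conditional coupling theorem of \citet{monrad}, the matrix Bernstein inequality, and perturbation bounds for matrix square roots. Our proof has four short lemmas, all proved here. Beyond calculus and elementary probability, it uses two textbook facts: linear programs attain their optimum at a vertex, and the Gaussian Poincar\'e inequality.

Three observations account for the savings. First, only the cell counts need to be coupled. If they are generated by repeatedly halving the set of cells, the error inherited at each split shrinks by a fixed factor, so a deterministic recursion bounds it. Second, we write the Gaussian approximation as an explicit linear function of independent normals. Replacing the empirical cell probabilities by the true ones then changes each coefficient by a factor close to one, and the same lemma serves for the sample and the bootstrap. Third, the critical value depends only on the bootstrap \emph{distribution}. The bootstrap can therefore be coupled separately for each realized sample, with no conditional coupling theorem. The outcome is a finite-sample bound in which the rate $\log^{3/2}(n)\sqrt{M/n}$ of BHMSSV becomes $\log(M)\sqrt{M/n}$.

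We also shorten the proof of their Theorem 5.1. BHMSSV argue by contradiction, using a separation theorem in a space of measures and a three-case approximation lemma. We construct the approximating distribution directly, by splitting the mass of each cell between two points. This makes their connectedness assumption unnecessary. Their Theorem 4.1 already has a short proof, which we include in condensed form because the other results build on it.

Several ingredients come from earlier work. The plan of comparing both statistics with a shifted Gaussian maximum over extreme points is that of \citet{fang}. Recursive splitting goes back to \citet{kmt}. It was applied to the multinomial distribution by \citet{carter}, and the closest result to our Lemma \ref{lm:multi} is Theorem 3 of \citet{cattaneo} on quasi-uniform partitions. Lemma \ref{lm:binom} is a form of Tusn\'ady's inequality \citep[see][]{carterpollard}. We derive it from the binomial bounds of \citet{alfers}, which we prove by a shortened version of the argument of \citet{zubkov}. Lemma \ref{lm:anti} is an inequality in the tradition of \citet{nazarov}, and its proof is the integration by parts of \citet[Theorem 1]{koike} without the smoothing step.

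Section \ref{sec:setup} describes the model. Section \ref{sec:discrete} states the results for discrete outcomes and Section \ref{sec:general} the result for general outcomes. Appendix \ref{app:main} proves them, using lemmas established in Appendix \ref{app:aux}.

\section{Setup and Notation}\label{sec:setup}

We observe an outcome $Y\in\mathcal Y$, a treatment $D\in\mathcal D$ and an instrument $Z\in\mathcal Z$. Each of the three sets has at least two elements, and $\mathcal D$ and $\mathcal Z$ are finite. The response type $R\equiv((Y(d):d\in\mathcal D),(D(z):z\in\mathcal Z))$ lists the potential outcomes and potential treatments, and we write its values as $r=((y(d))_d,(d(z))_z)$. A distribution $Q$ of $(R,Z)$ \emph{generates} a distribution $P$ of $(Y,D,Z)$ through $D=D(Z)$ and $Y=Y(D)$. All sets and functions are taken to be Borel.

Fix a nonempty set $\mathcal R\subseteq\mathcal Y^{|\mathcal D|}\times\mathcal D^{|\mathcal Z|}$. The model $\mathbf Q$ consists of all $Q$ with the following two properties.

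\begin{assumption}\label{as:model}
(i) $R$ and $Z$ are independent under $Q$; (ii) $Q\{R\in\mathcal R\}=1$.
\end{assumption}

For a function $g:\mathcal R\to\mathbf R$ and a stratum $\mathcal R'\subseteq\mathcal R$, the parameter is $\theta(Q)\equiv E_Q[g(R)\mid R\in\mathcal R']$. Given a value $\theta_0$, put
\[ f(r)\equiv(g(r)-\theta_0)I\{r\in\mathcal R'\}~. \]
Within a class $\mathbf P$ of distributions of $(Y,D,Z)$, the hypothesis that $\theta_0$ lies in the identified set is
\begin{equation}\label{eq:null}
\mathbf P_0\equiv\{P\in\mathbf P:\text{some }Q\in\mathbf Q\text{ with }Q\{R\in\mathcal R'\}>0\text{ and }E_Q[f(R)]=0\text{ generates }P\}~.
\end{equation}
We write $\mathrm{cl}_{\mathbf P}$ for closure in $\mathbf P$ under weak convergence. For finite $\mathcal Y$ this is convergence of probability vectors.

\section{Inference with Discrete Outcomes}\label{sec:discrete}

Let $\mathcal Y$ be finite. Let $\mathcal M$ be the set of \emph{cells} $(y,d,z)$ such that $y(d)=y$ and $d(z)=d$ for some $r\in\mathcal R$, and let $M\equiv|\mathcal M|\geq2$. Write $P_{ydz}$, $P_z$ and $P_{yd|z}$ for joint, marginal and conditional probabilities, and set
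\[ \beta(P)\equiv((P_{yd|z}:(y,d,z)\in\mathcal M),1,0)'~. \]
Let $A$ be the $(M+2)\times|\mathcal R|$ matrix whose column $r$ is
\[ ((I\{y(d)=y,\ d(z)=d\}:(y,d,z)\in\mathcal M),\,1,\,f(r))'~. \]

\begin{theorem}[BHMSSV, Theorem 4.1]\label{thm:equiv}
Let $\mathcal Y$ be finite and let $\mathbf P$ consist of all distributions on $\mathcal M$ with $P_z>0$ for every $z$. Then $\mathbf P_0\subseteq\{P\in\mathbf P:Ax=\beta(P)\text{ for some }x\geq0\}$. If $\mathbf P_0\neq\emptyset$, the latter set is contained in $\mathrm{cl}_{\mathbf P}(\mathbf P_0)$.
\end{theorem}

We next recall the test. Let $\Omega(P)$ be the diagonal matrix with entries $(P_{yd|z}(1-P_{yd|z})/P_z)^{1/2}$ for $(y,d,z)\in\mathcal M$, followed by two zeros. With $\dagger$ denoting the Moore--Penrose inverse, put
\[ \mathcal V(P)\equiv\{s\in\mathbf R^{M+2}:A^\dagger s\leq0,\ \|\Omega(P)(AA')^\dagger s\|_1\leq1\}~. \]
Let $\hat P_n$ be the empirical distribution of a sample of size $n$, and set $\hat\beta_n\equiv\beta(\hat P_n)$ and $\hat{\mathcal V}_n\equiv\mathcal V(\hat P_n)$. Let $\hat\beta_n^*$ be the analogue of $\hat\beta_n$ for $n$ independent draws from $\hat P_n$. The restricted estimator $\hat\beta_n^{\rm r}$ minimizes $\sup_{s\in\hat{\mathcal V}_n}|\langle A^\dagger s,A^\dagger(\hat\beta_n-b)\rangle|$ over vectors $b=Ax$, $x\geq0$, whose last two coordinates are $(1,0)$. For a nonrandom $\lambda_n\in[0,1]$, define
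\begin{align*}
T_n&\equiv\sup_{s\in\hat{\mathcal V}_n}\sqrt n\,\langle A^\dagger s,A^\dagger\hat\beta_n\rangle~,\\
T_n^*&\equiv\sup_{s\in\hat{\mathcal V}_n}\sqrt n\,\langle A^\dagger s,A^\dagger(\hat\beta_n^*-\hat\beta_n+\lambda_n\hat\beta_n^{\rm r})\rangle~.
\end{align*}
The test is $\phi_n\equiv I\{T_n>\hat c_n\}$, where $\hat c_n\equiv\inf\{c:\Pr\{T_n^*\leq c\mid\hat P_n\}\geq1-\alpha\}$. Conditional frequencies for a value of $Z$ that is absent from a sample may be defined arbitrarily.

\begin{assumption}\label{as:test}
(i) The sample is i.i.d.\ from $P\in\mathbf P$; (ii) there are constants $c_0,c_1,c_2>0$ such that $P_{yd|z}\leq1-c_0$ and $c_1\leq MP_{ydz}\leq c_2$ for all $P\in\mathbf P$ and $(y,d,z)\in\mathcal M$.
\end{assumption}

Anti-concentration is measured by the same quantity as in BHMSSV. Let $\psi$ have coordinates
\[ \psi_{ydz}\equiv\frac{1}{P_z}\big(I\{Y=y,D=d,Z=z\}-P_{yd|z}I\{Z=z\}\big)~, \]
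followed by two zeros, and let $\Sigma(P)\equiv E_P[\psi\psi']$ and $\sigma^2(t)\equiv t'\Sigma(P)t$. Let $\mathcal E(P)$ be the set of extreme points of $(AA')^\dagger\mathcal V(P)$. Let $\bar\sigma(P)$ be the largest value of $\sigma$ on $\mathcal E(P)$ and $\underline\sigma(P)$ its smallest positive value, with $\underline\sigma(P)=\infty$ if there is none. Finally, let $\mathrm m(P)$ be the median of $\sup_{s\in\mathcal V(P)}\langle A^\dagger s,A^\dagger G\rangle$ for $G\sim N(0,\Sigma(P))$, and set
\[ \kappa(P)\equiv\frac{\mathrm m(P)+\bar\sigma(P)}{\underline\sigma^2(P)}~. \]

\begin{theorem}\label{thm:size}
Suppose Assumption \ref{as:test} holds. There is a constant $C$, depending only on $(c_0,c_1,c_2)$, with the following property. Let $\alpha,\eta\in(0,1)$, $\lambda_n\in[0,1]$ and $\zeta\equiv\sqrt{2\log(4M/\eta)}$. If $n\geq C\zeta^2M$, then every $P\in\mathbf P_0$ satisfies
\[ E_P[\phi_n]\leq\alpha+2\eta+C\kappa(P)\Big(\zeta^2\sqrt{M/n}+\lambda_n\zeta\Big)~. \]
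\end{theorem}

Now let the model and $\mathbf P$ depend on $n$, with $(c_0,c_1,c_2)$ fixed. For fixed $\eta$ we have $\zeta^2=O(\log M)$. Letting $n\to\infty$ and then $\eta\to0$ gives the following.

\begin{corollary}\label{cor:size}
Suppose Assumption \ref{as:test} holds, $\alpha\in(0,1)$, $\lambda_n\in[0,1]$, $M\log(M)/n\to0$, and
\begin{equation}\label{eq:rate}
\Big(\log(M)\sqrt{M/n}+\lambda_n\sqrt{\log M}\Big)\sup_{P\in\mathbf P_0}\kappa(P)\to0~.
\end{equation}
Then $\limsup_{n\to\infty}\sup_{P\in\mathbf P_0}E_P[\phi_n]\leq\alpha$.
\end{corollary}

Corollary \ref{cor:size} contains Theorem 4.2 of BHMSSV. Their Assumption 4.1 includes our Assumption \ref{as:test}. Their condition $M\log^3(n)/n\to0$ implies that $M\leq n$ eventually, and hence that $M\log(M)/n\to0$. Their Assumption A.1 is \eqref{eq:rate} with $\log^{3/2}(n)\sqrt{M/n}$ as the first term and with the supremum over $\mathbf P$, so it implies \eqref{eq:rate}. We do not use their remaining hypotheses: that $\alpha<1/2$, that $\lambda_n\sqrt{\log M}\to0$, that the $P_z$ are of order $1/|\mathcal Z|$, and that $\hat\beta_n-\beta(P)$ lies in the range of $A$ with probability tending to one.

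\begin{remark}
BHMSSV also study the test obtained by deleting one redundant row of $A$ and $\beta(P)$ for each $z$ (their Theorem A.1). Theorem \ref{thm:size} and Corollary \ref{cor:size} hold for that test, with $\kappa(P)$ computed from the reduced system. The proof is the same once the vectors $t$ in it are padded with zeros in the deleted coordinates.
\end{remark}

\section{Inference with General-Valued Outcomes}\label{sec:general}

Now let $\mathcal Y\subseteq\mathbf R$, let $g$ be bounded, and for each $L$ let $\{B_{\ell,L}\}_{\ell=1}^L$ be a partition of $\mathcal Y$ into bins. Let $\mathbb L$ be the index of the bin containing $Y$. Let $\mathcal M_L$ be the set of $(\ell,d,z)$ such that $y(d)\in B_{\ell,L}$ and $d(z)=d$ for some $r\in\mathcal R$.

Partition $\mathcal R$ into finitely many nonempty \emph{classes} $J$ according to the bin $\ell_J(d)$ of each potential outcome, the potential treatments $d_J(z)$, and membership in $\mathcal R'$. The system $A_Lx=\beta_L(P)$ of BHMSSV has one unknown $x_J$ per class and two slack variables $x_+,x_-$. It reads
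\begin{gather}
\sum_Jx_JI\{\ell_J(d)=\ell,\ d_J(z)=d\}=P\{\mathbb L=\ell,D=d\mid Z=z\}\quad\text{for }(\ell,d,z)\in\mathcal M_L~,\label{eq:match}\\
\sum_Jx_J=1~,\qquad\sum_Jx_J\sup_Jf-x_+=0~,\qquad\sum_Jx_J\inf_Jf+x_-=0~.\label{eq:bracket}
\end{gather}
Let $\mathbf P_{0,L}$ be the set of $P\in\mathbf P$ for which this system has a nonnegative solution.

\begin{assumption}\label{as:cont}
(i) $\mathcal Y$ is compact; (ii) $g$ is continuous; (iii) $\max_\ell\mathrm{diam}(B_{\ell,L})\to0$ as $L\to\infty$; (iv) $\mathcal R'$ is closed.
\end{assumption}

This is Assumption 5.1 of BHMSSV without its requirement that each class contained in $\mathcal R'$ be connected. The next result therefore contains their Theorem 5.1.

\begin{theorem}\label{thm:cont}
Let $g$ be bounded, and let $\mathbf P$ consist of all distributions with $P\{(\mathbb L,D,Z)\in\mathcal M_L\}=1$ for every $L$ and $P_z>0$ for every $z$. Then $\mathbf P_0\subseteq\mathbf P_{0,L}$ for every $L$. If Assumption \ref{as:cont} holds and $\mathbf P_0\neq\emptyset$, then $\bigcap_{k\geq1}\bigcup_{L\geq k}\mathbf P_{0,L}\subseteq\mathrm{cl}_{\mathbf P}(\mathbf P_0)$.
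\end{theorem}

\begin{appendices}

\section{Proof of Main Results}\label{app:main}

We write $a\lesssim b$ or $a=O(b)$ for bounds whose constants depend only on $(c_0,c_1,c_2)$. In the discrete case we index cells by $j$, write $p=(p_j)$ for the cell probabilities under $P$, and let $\omega_j$ be the corresponding diagonal entry of $\Omega(P)$. A \emph{block} is the set of cells that share a value of $z$. We identify $\mathbf R^M$ with the vectors in $\mathbf R^{M+2}$ that end in two zeros, and for such vectors put
\[ \|u\|\equiv\max_{j\in\mathcal M}|u_j|/\omega_j~. \]
Throughout, $\zeta\equiv\sqrt{2\log(4M/\eta)}\geq1$ and $\delta\equiv\zeta\sqrt{M/n}$.

\subsection{Proof of Theorem \ref{thm:equiv}}

This is the argument of BHMSSV. Under $Q\in\mathbf Q$, independence gives $P_{yd|z}=Q\{Y(d)=y,D(z)=d\}$. Hence, for $P\in\mathbf P$ with $Z$-marginal $P_Z$, a vector $x\geq0$ solves $Ax=\beta(P)$ if and only if it is a distribution on $\mathcal R$ under which $f$ has mean zero and $x\times P_Z$ generates $P$. The first claim follows from \eqref{eq:null} and the second from Lemma \ref{lm:mix}. \qed

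\subsection{Proof of Theorem \ref{thm:size}}

Fix $P\in\mathbf P_0$ and drop it from the notation. By taking $C$ large, we may assume that $\delta$ is below any given constant depending on $(c_0,c_1,c_2)$. Put
\[ G_n\equiv\sqrt n(\hat\beta_n-\beta)~,\qquad G_n^*\equiv\sqrt n(\hat\beta_n^*-\hat\beta_n)~,\qquad b\equiv\lambda_n\sqrt n\,\beta~. \]

\noindent\underline{Step 1: Reduction to a finite maximum}. Substitute $t=(AA')^\dagger s$. Then $A^\dagger s=A't$ and $\langle A^\dagger s,A^\dagger v\rangle=t'v$, and $\mathcal V(P)$ is mapped onto
\[ K\equiv\{t\in\mathrm{range}(A):A't\leq0,\ \|\Omega t\|_1\leq1\}~. \]
Define $\hat K$ in the same way from $\Omega(\hat P_n)$, and let $h(v)\equiv\sup_{t\in K}t'v$ and $\hat h(v)\equiv\sup_{t\in\hat K}t'v$. Both sets contain zero, so $h$, $\hat h$, $T_n^*$ and $\hat c_n$ are nonnegative. Theorem \ref{thm:equiv} gives $\beta=Ax$ with $x\geq0$, so $t'\beta\leq0$ on $K\cup\hat K$. Also $|t'u|\leq\|u\|$ for $t\in K$ and $u\in\mathbf R^M$.

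The polyhedron $K$ contains no line, because $A'$ is injective on the range of $A$. Hence every linear function bounded above on $K$ attains its maximum on the finite set $\mathcal E$ of extreme points \citep[Sections 2.5--2.6]{bertsimas}. For $u\in\mathbf R^M$ let
\[ U(u)\equiv\max\{t'(u+b):t\in\mathcal E,\ \sigma(t)>0\}~,\qquad\max\emptyset\equiv-\infty~. \]
If $\sigma(t)=0$, then $t'\psi$ vanishes at every cell, so $t$ is constant on each block. If $u$ sums to zero on each block, as $G_n$ and $G_n^*$ do, such a $t$ has $t'(u+b)=t'b\leq0$. For these $u$, therefore,
\begin{equation}\label{eq:hU}
h(u+b)=\max\{0,U(u)\}\leq\|u\|~.
\end{equation}

\noindent\underline{Step 2: The test statistic}. The test depends on the sample only through $\hat P_n$, so we may construct $\hat P_n$ by Lemma \ref{lm:coup} with $q=p$. This gives $G\sim N(0,\Sigma)$ and an event $\mathcal G$ of probability at least $1-\eta$ on which
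\begin{equation}\label{eq:good}
\max_j|\hat p_j/p_j-1|\lesssim\delta~,\qquad\|G_n\|\lesssim\zeta~,\qquad\|G_n-G\|\lesssim\zeta\delta~,
\end{equation}
where $\hat p$ is the vector of cell frequencies. Since $1-\beta_j\geq c_0$, the first bound shows that the estimate of each $\omega_j$ lies in $[\omega_j/\rho,\rho\omega_j]$ for some $\rho=1+O(\delta)$. Thus $K/\rho\subseteq\hat K\subseteq\rho K$ on $\mathcal G$. Using $t'\beta\leq0$ and $\lambda_n\leq1$, we get
\[ T_n=\hat h(G_n+\sqrt n\beta)\leq\hat h(G_n+b)\leq\rho\max\{0,U(G_n)\}~. \]
If $\sigma$ vanishes on $\mathcal E$, the test does not reject on $\mathcal G$ and we are done. Otherwise $U$ is finite and $1$-Lipschitz for $\|\cdot\|$. By \eqref{eq:hU} and \eqref{eq:good}, on $\mathcal G\cap\{T_n>0\}$ we then have
\begin{equation}\label{eq:upper}
T_n\leq U(G_n)+(\rho-1)\|G_n\|\leq U(G)+\epsilon~,
\end{equation}
where $\epsilon\equiv C_1\zeta(\delta+\lambda_n)$ for a sufficiently large constant $C_1$.

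\medskip\noindent\underline{Step 3: The critical value}. Let $F$ be the distribution function of $U(G)$, and fix a value of $\hat P_n$ that occurs on $\mathcal G$. Since $\beta$ is feasible in the problem defining $\hat\beta_n^{\rm r}$, the triangle inequality gives
\[ \sup_{t\in\hat K}\sqrt n\,|t'(\hat\beta_n^{\rm r}-\beta)|\leq2\sup_{t\in\hat K}|t'G_n|\leq2\rho\|G_n\|\lesssim\zeta~. \]
Construct the bootstrap frequencies on a separate probability space by Lemma \ref{lm:coup} with $q=\hat p$. This gives $G^*\sim N(0,\Sigma)$ such that $\|G_n^*\|\lesssim\zeta$ and $\|G_n^*-G^*\|\lesssim\zeta\delta$ with probability at least $1-\eta$. On that event, by \eqref{eq:hU},
\[ T_n^*\geq\frac{h(G_n^*+b)}{\rho}-O(\lambda_n\zeta)\geq U(G_n^*)-(\rho-1)\|G_n^*\|-O(\lambda_n\zeta)\geq U(G^*)-\epsilon~. \]
Since $T_n^*\leq\hat c_n$ with bootstrap probability at least $1-\alpha$, it follows that
\begin{equation}\label{eq:lower}
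F(\hat c_n+\epsilon)\geq1-\alpha-\eta\quad\text{on }\mathcal G~.
\end{equation}

\noindent\underline{Step 4: Conclusion}. In distribution, $G=\Sigma^{1/2}W$ for a standard normal vector $W$, and $U(G)$ is a maximum of affine functions of $W$ whose gradients have length at least $\underline\sigma$. By Lemma \ref{lm:anti}, $F$ is Lipschitz with constant $E[h(G)]/\underline\sigma^2$. The variable $h(G)=\max_{t\in\mathcal E}t'G$ has median $\mathrm m$ and is a $\bar\sigma$-Lipschitz function of $W$. By the Gaussian Poincar\'e inequality, any such function has variance at most $\bar\sigma^2$ \citep[Section 3.7]{blm}. A mean and a median differ by at most one standard deviation, so $E[h(G)]\leq\mathrm m+\bar\sigma$. Hence $F$ is $\kappa$-Lipschitz, and in particular $F(U(G))$ is uniform on $[0,1]$.

If the test rejects on $\mathcal G$, then $T_n>\hat c_n\geq0$, so \eqref{eq:upper} gives $U(G)>\hat c_n-\epsilon$. By \eqref{eq:lower}, $F(U(G))\geq1-\alpha-\eta-2\kappa\epsilon$. The latter event has probability at most $\alpha+\eta+2\kappa\epsilon$. Adding $\eta$ for the complement of $\mathcal G$ completes the proof. \qed

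\subsection{Proof of Theorem \ref{thm:cont}}

If $P\in\mathbf P_0$, take $Q$ as in \eqref{eq:null} and set $x_J=Q\{R\in J\}$. Independence gives \eqref{eq:match}. Since $E_Q[f(R)]=0$, we have
\begin{equation}\label{eq:sandwich}
\sum_Jx_J\inf_Jf\leq0\leq\sum_Jx_J\sup_Jf~,
\end{equation}
which gives \eqref{eq:bracket} with nonnegative slack variables. So $P\in\mathbf P_{0,L}$.

Conversely, let $P\in\mathbf P_{0,L}$, with solution $x$, so that \eqref{eq:sandwich} holds. If $J\subseteq\mathcal R'$, the closure of $J$ is a compact subset of $\mathcal R'$ on which $f$ is continuous. Choose $r_J^-$ and $r_J^+$ in this closure with $f(r_J^-)=\inf_Jf$ and $f(r_J^+)=\sup_Jf$. On any other class $f=0$, and we let $r_J^-=r_J^+$ be any point of $J$. By \eqref{eq:sandwich}, there is $w\in[0,1]$ with
\[ \sum_Jx_J\big(wf(r_J^+)+(1-w)f(r_J^-)\big)=0~. \]
Let $Q_L$ be obtained by placing mass $wx_J$ at $r_J^+$ and mass $(1-w)x_J$ at $r_J^-$ for each $J$, and let $Q_L\times P_Z$ generate $P_L$. By Lemma \ref{lm:mix}, $P_L\in\mathrm{cl}_{\mathbf P}(\mathbf P_0)$.

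By \eqref{eq:match}, both $P$ and $P_L$ are mixtures, with the same weights $P\{\mathbb L=\ell,D=d,Z=z\}$, of distributions on the sets $\overline{B_{\ell,L}}\times\{(d,z)\}$. The integrals of a continuous function under $P$ and $P_L$ therefore differ by at most its largest oscillation on these sets, which tends to zero by uniform continuity. If $P\in\mathbf P_{0,L}$ for infinitely many $L$, then $P_L\to P$ weakly along those $L$, and so $P\in\mathrm{cl}_{\mathbf P}(\mathbf P_0)$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

For a vector $x$ indexed by cells and a set $v$ of cells, we write $x_v\equiv\sum_{j\in v}x_j$. In particular, $x_z$ is the sum over the block of $z$. The standard normal distribution function and density are $\Phi$ and $\varphi$. Lemma \ref{lm:coup} rests on Lemma \ref{lm:multi}, which rests on Lemma \ref{lm:binom}.

\begin{lemma}\label{lm:coup}
Let $P$ be a distribution on $\mathcal M$ satisfying Assumption \ref{as:test}(ii), and let $q$ be a distribution on $\mathcal M$ with $\tau\equiv\max_j|q_j/p_j-1|\leq1/2$. Suppose $\delta$ is below a sufficiently small constant depending on $(c_0,c_1,c_2)$. Then the empirical distribution $\hat q$ of $n$ independent draws from $q$ can be coupled with $G\sim N(0,\Sigma(P))$ so that, with probability at least $1-\eta$, the vector $G_q\equiv\sqrt n(\beta(\hat q)-\beta(q))$ satisfies
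\[ \max_j|\hat q_j/q_j-1|\lesssim\delta~,\qquad\|G_q\|\lesssim\zeta~,\qquad\|G_q-G\|\lesssim\zeta(\delta+\tau)~. \]
\end{lemma}

\begin{proof}
Take $N=n\hat q$, $W$, $S$ and $\Delta$ from Lemma \ref{lm:multi}, and work on the event given there. The first claim follows from $|\sqrt{\hat q_j/q_j}-1|\lesssim\zeta/\sqrt{nq_j}\lesssim\delta$. For $j$ in the block of $z$, define the linear map
\[ (\Lambda_qx)_j\equiv\frac{x_j}{q_z}-\frac{q_j}{q_z^2}\,x_z~. \]
The value of $\psi$ at cell $j$ is column $j$ of $\Lambda_p$. Hence $G\equiv\Lambda_pS^0$, where $S_j^0\equiv\sqrt{p_j}W_j$, has distribution $N(0,\Sigma(P))$.

The entries of $q$ are comparable, so $q_j|x_z|/q_z\lesssim\|x\|_\infty$. Each of the two terms of $(\Lambda_qx)_j$ is thus $O(\|x\|_\infty/p_z)$, and each changes by a factor $1+O(\tau)$ when $q$ is replaced by $p$. Since $(\omega_jp_z)^2=p_j(1-\beta_j(P))\geq c_0c_1/M$, we obtain
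\begin{equation}\label{eq:Lambda}
\|\Lambda_qx\|+\|\Lambda_px\|\lesssim\sqrt M\|x\|_\infty~,\qquad\|(\Lambda_q-\Lambda_p)x\|\lesssim\tau\sqrt M\|x\|_\infty~.
\end{equation}
Because $\Lambda_qq=0$, we have
\[ \sqrt n\,\Lambda_q\hat q-G=\Lambda_q\Delta/\sqrt n+\Lambda_q(S-S^0)+(\Lambda_q-\Lambda_p)S^0~. \]
Here $\|\Delta\|_\infty\lesssim\zeta^2$, $\|S-S^0\|_\infty\lesssim\tau\zeta/\sqrt M$ and $\|S^0\|_\infty\lesssim\zeta/\sqrt M$. So \eqref{eq:Lambda} gives $\|\sqrt n\Lambda_q\hat q-G\|\lesssim\zeta(\delta+\tau)$ and $\|G\|\lesssim\zeta$. The remaining claims follow from the identity $(G_q)_j=(q_z/\hat q_z)\sqrt n(\Lambda_q\hat q)_j$, in which $q_z/\hat q_z=1+O(\delta)$.
\end{proof}

\begin{lemma}\label{lm:multi}
Let $q$ be a distribution on $\mathcal M$ with $\max_jq_j\leq3(c_2/c_1)\min_jq_j$. There is a coupling of $N\sim\mathrm{Multinomial}(n,q)$ with a standard normal vector $W\in\mathbf R^M$ such that, for
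\[ S_j\equiv\sqrt{q_j}\,W_j~,\qquad\Delta\equiv N-nq-\sqrt n\,(S-S_{\mathcal M}\,q)~, \]
the following hold with probability at least $1-\eta$:
\[ \|W\|_\infty\leq\zeta~,\qquad\max_j|\sqrt{N_j}-\sqrt{nq_j}|\lesssim\zeta~,\qquad\|\Delta\|_\infty\lesssim\zeta^2~. \]
\end{lemma}

\begin{proof}
Split $\mathcal M$ into two parts whose sizes differ by at most one, and continue until only single cells remain. There are $M-1$ splits. A part $u$ of a set $v$ has at least a third of the cells of $v$. Applied to the other part, this shows that $\pi_u\equiv q_u/q_v\leq\gamma\equiv1-c_1/(9c_2)$. Define
\[ \xi_u\equiv\frac{S_u-\pi_uS_v}{\sqrt{q_v\pi_u(1-\pi_u)}}~. \]
This variable is standard normal, involves only $(W_j)_{j\in v}$, and is uncorrelated with $S_v$. The variables of splits above $v$ involve $(W_j)_{j\in v}$ only through $S_v$. Choosing one part $u$ in each split thus gives $M-1$ independent standard normals, and the other part carries $-\xi_u$.

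Set $N_{\mathcal M}=n$. Going down through the splits, let $N_u$ for the chosen part be the $\Phi(\xi_u)$-quantile of $\mathrm{Binomial}(N_v,\pi_u)$, and give the remaining $N_v-N_u$ draws to the other part. Then $N$ is multinomial. By a union bound, all $|W_j|$ and $|\xi_u|$ are at most $\zeta$ with probability at least $1-4Me^{-\zeta^2/2}=1-\eta$. On this event, Lemma \ref{lm:binom} shows that both parts of every split satisfy
\begin{equation}\label{eq:split}
\big|N_u-\pi_uN_v-\xi_u\sqrt{N_v\pi_u(1-\pi_u)}\big|\leq2\zeta^2~.
\end{equation}

For $a,a'\geq0$, the inequality $|a^2-a'^2|\leq\zeta a'+2\zeta^2$ forces $|a-a'|\leq2\zeta$. So \eqref{eq:split} gives $|\sqrt{N_u}-\sqrt{\pi_uN_v}|\leq2\zeta$. Moreover, by the definitions,
\[ \Delta_u-\pi_u\Delta_v=N_u-\pi_uN_v-\xi_u\sqrt{nq_v\pi_u(1-\pi_u)}~. \]
Writing $e_u\equiv|\sqrt{N_u}-\sqrt{nq_u}|$, we conclude that
\[ e_u\leq\sqrt\gamma\,e_v+2\zeta~,\qquad|\Delta_u|\leq\gamma|\Delta_v|+2\zeta^2+\zeta e_v~. \]
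Since $e_{\mathcal M}=\Delta_{\mathcal M}=0$, summing geometric series gives first $e_u\lesssim\zeta$ and then $|\Delta_u|\lesssim\zeta^2$ for all $u$.
\end{proof}

\begin{lemma}\label{lm:binom}
Let $m\geq0$ be an integer, $\pi\in(0,1)$ and $w\in\mathbf R$. Let $F_\pi$ be the $\mathrm{Binomial}(m,\pi)$ distribution function and $X\equiv\min\{k:F_\pi(k)\geq\Phi(w)\}$. Then $|X-m\pi-w\sqrt{m\pi(1-\pi)}|\leq1+w^2$.
\end{lemma}

\begin{proof}
Assume $m\geq1$. For $a\in[0,1]$ put
\[ H\equiv a\log\frac a\pi+(1-a)\log\frac{1-a}{1-\pi}~,\qquad\nu(a)\equiv\mathrm{sign}(a-\pi)\sqrt{2mH}~. \]
The function $\nu$ is continuous and strictly increasing. We first prove the Alfers--Dinges bounds
\begin{equation}\label{eq:AD}
F_\pi(k-1)\leq\Phi(\nu(k/m))\leq F_\pi(k)~,\qquad k=0,\dots,m~.
\end{equation}
Exchanging successes and failures turns one inequality into the other, so we treat the left one. It is trivial for $k=0$. For $k=m$ it follows from $1-\Phi(\nu(1))\leq e^{-\nu(1)^2/2}=\pi^m$.

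For $0<k<m$, fix $a=k/m$ and regard $\Gamma\equiv\Phi(\nu)-F_\pi(k-1)$ as a function of $\pi$. It is continuous and tends to zero at both ends of $(0,1)$. The variable $x\equiv(\pi-a)/(1-\pi)$ increases with $\pi$, and $dH/d\pi=x/\pi$. Both $\varphi(\nu)$ and $-\pi\,dF_\pi(k-1)/d\pi$ are positive constant multiples of $\pi^k(1-\pi)^{m-k}$. Hence, for $\pi\neq a$ and a constant $c$,
\[ \frac{d\Gamma}{d\pi}=\frac{\varphi(\nu)}{\pi}\bigg(c-\sqrt{\frac{mx^2}{2H}}\bigg)~. \]
Now $dH/dx=x\chi(x)$, where $\chi(x)\equiv(1-\pi)^2/(\pi(1-a))$ decreases in $x$. So $H/x^2=\int_0^1s\chi(sx)\,ds$ decreases in $x$ too. The derivative of $\Gamma$ can thus change sign only from positive to negative, and $\Gamma\geq0$. This proves \eqref{eq:AD}.

Suppose that $w=\nu(a)$ for some $a\in[0,1]$. By \eqref{eq:AD}, $\lceil ma\rceil-1\leq X\leq\lceil ma\rceil$, so $|X-ma|\leq1$. Write $V(s)\equiv s(1-s)$. Taylor's theorem in $a$ gives $2H=(a-\pi)^2/V(\bar a)$ for some $\bar a\in(0,1)$ between $a$ and $\pi$, that is, $ma-m\pi=w\sqrt{mV(\bar a)}$. Since $V$ is $1$-Lipschitz on $[0,1]$,
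\[ \big|\sqrt{V(\bar a)}-\sqrt{V(\pi)}\big|\leq\frac{|a-\pi|}{\sqrt{V(\bar a)}}=\frac{|w|}{\sqrt m}~. \]
Therefore $|ma-m\pi-w\sqrt{mV(\pi)}|\leq w^2$, and the claim follows.

If instead $w>\nu(1)$, then $X=m$ by \eqref{eq:AD}, and $w^2\geq2m\log(1/\pi)\geq m(1-\pi)$. Both $X-m\pi$ and $w\sqrt{mV(\pi)}$ then lie in $[0,w^2]$. The case $w<\nu(0)$ is symmetric.
\end{proof}

\begin{lemma}\label{lm:anti}
Let $W$ be a standard normal vector and $U\equiv\max_i(a_i'W+\mu_i)$ a finite maximum with $\|a_i\|_2\geq\underline\sigma>0$ for all $i$. Then the distribution function of $U$ is Lipschitz with constant $E[\max_i(a_i'W)^+]/\underline\sigma^2$.
\end{lemma}

\begin{proof}
Fix $y\in\mathbf R$ and $\epsilon>0$, and let $\Psi\equiv\min\{(U-y)^+,\epsilon\}$. As a function of one coordinate $W_k$, the maximum $U$ is convex and piecewise linear. So $\Psi\,\partial_kU$ is bounded and piecewise linear, its jumps are upward, and its derivative is $I\{y<U<y+\epsilon\}(\partial_kU)^2$ off a finite set. Integrating by parts against $\varphi$ and discarding the jumps gives
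\[ E[I\{y<U<y+\epsilon\}(\partial_kU)^2]\leq E[W_k\Psi\,\partial_kU]~. \]
Sum over $k$. Since $\nabla U$ is almost surely one of the $a_i$ and $0\leq\Psi\leq\epsilon$, we get
\[ \underline\sigma^2\Pr\{y<U<y+\epsilon\}\leq\epsilon\,E[\max_i(a_i'W)^+]~.\qedhere \]
\end{proof}

The last lemma is the mixing argument of BHMSSV.

\begin{lemma}\label{lm:mix}
Let $\mathbf P$ be as in Theorem \ref{thm:equiv} or Theorem \ref{thm:cont}, and suppose $\mathbf P_0\neq\emptyset$. Let $Q_R$ be a distribution on $\mathcal R$ under which $f$ has mean zero, and let $P_Z$ have full support on $\mathcal Z$. Then the distribution generated by $Q_R\times P_Z$ belongs to $\mathrm{cl}_{\mathbf P}(\mathbf P_0)$.
\end{lemma}

\begin{proof}
By the definition of $\mathcal M$ or $\mathcal M_L$, the product of $P_Z$ with any distribution on $\mathcal R$ generates a member of $\mathbf P$. Since $\mathbf P_0\neq\emptyset$, some distribution $Q_R^0$ on $\mathcal R$ gives $f$ mean zero and $\mathcal R'$ positive mass. For $w\in(0,1)$, so does $(1-w)Q_R+wQ_R^0$, and its product with $P_Z$ generates a member of $\mathbf P_0$. Let $w\to0$.
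\end{proof}

\end{appendices}

\end{document}
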